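# The worst-case efficiency of recursive quantile estimates in frailty transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dabrowska (2005) estimates conditional quantiles in censored transformation models by combining an efficient estimate of the regression parameter with a recursive estimate of the transformation. We determine how much a regular estimate of a fixed quantile can improve on this procedure in gamma frailty models with frailty variance at most $r$. We assume bounded covariates, conditionally independent censoring and follow-up ending at a fixed time. For every $r>0$ we find the infimum of the asymptotic efficiency over all such covariate and censoring distributions. It equals $\pi/4$ in the proportional odds model and is of order $1/r$ for large $r$. The bound $\pi/4$ extends to frailty models whose heterogeneity is nonincreasing and at most 1. For $r>1$, the estimate of a low quantile can be less precise than the sample quantile of the subgroup concerned.

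*Key words: transformation models, censored data, quantiles, information bound, Riccati equation.*

## 1. Introduction

In a transformation model, a failure time $T$ with covariate $Z=z$ has cumulative hazard function
$$H(t|z)=A(\Gamma(t),\theta|z). \tag{1}$$
Here $\Gamma$ is an unknown increasing function, and $A(x,\theta|z)$ is a parametric core model with hazard rate $\alpha(x,\theta,z)$ and distribution function $F(x,\theta|z)$. A gamma frailty with mean 1 and variance $r$ leads to
$$\alpha(x,\theta,z)=\frac{e^{\theta^Tz}}{1+re^{\theta^Tz}x}. \tag{2}$$
The choices $r=0$ and $r=1$ give the proportional hazards and proportional odds models.

Dabrowska (2005) studied the quantiles $Q_D(p)$ of the distribution of $T$ given $Z\in D$. She estimated $\theta$ from a score equation weighted by the solution of a Fredholm equation, and $\Gamma$ by the recursion of Bagdonavičius and Nikulin (1999). She proved that the resulting quantile process is asymptotically Gaussian and used it to set confidence bands. The estimate of $\theta$ is efficient (Dabrowska, 2006, 2007). The recursion, however, uses only the pooled counting process and the risk sets. It ignores what the covariates of the failing subjects say about $\Gamma$.

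For $r=0$ nothing is lost, because the recursion reduces to Breslow's estimate, which is efficient (Begun et al., 1983). For $r>0$, efficient estimates of both parameters can be obtained by maximizing a nonparametric likelihood; see Murphy, Rossini and van der Vaart (1997), Scharfstein, Tsiatis and Gilbert (1998) and Kosorok, Lee and Fine (2004). Slud and Vonta (2005) give a modified profile likelihood approach to efficient estimation of $\theta$. These papers show how an information bound can be attained. To our knowledge, no bound has been published on the distance between the recursive quantile estimate and the information bound that holds across designs.

In this paper we find the exact worst case, in the spirit of the efficiency bound of Hodges and Lehmann (1956) for the Wilcoxon test. Consider the model (2), with bounded covariates and a fixed end of follow-up. We show that the asymptotic variance of Dabrowska's estimate of $Q_D(p)$ exceeds the information bound by a factor of at most $\Lambda(r)$. This holds for every covariate distribution, subgroup and conditionally independent censoring mechanism. The constant is explicit and cannot be lowered, and
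$$\Lambda(1)=\frac4\pi,\qquad \frac{\Lambda(r)}{r}\to 0.407\ldots\quad\text{as }r\to\infty .$$
Thus in the proportional odds model no regular estimate yields pointwise confidence intervals shorter by more than 11.4%. For large frailty variances the possible gain is unbounded. The bound remains valid if the frailty variance depends on the covariates and does not exceed $r$, as in the example in the introduction of Dabrowska (2005).

The information in a transformation model is a Sturm–Liouville form (Bickel, 1986; Dabrowska, 2006), and we use the classical Riccati description of its minimum. The difficulty is that the variance of the recursion and the information bound both depend on an arbitrary mixture of subjects, which censoring may reshape at any time. We show that two functions of the first three moments of this mixture obey a closed pair of differential inequalities, and that a single orbit of the corresponding equations dominates all designs.

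Section 2 states the results. In Section 3 we construct designs that approach the bound. Section 4 contains the remaining proofs.

## 2. Estimation

We observe $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$, $\delta=1(T\le\tilde T)$ and $\tilde T$ is a censoring time. Put $N(t)=1(X\le t,\delta=1)$, $Y(t)=1(X\ge t)$ and $\ell=\log\alpha$. In Sections 2 and 3, primes denote derivatives in the time argument and dots denote derivatives in $\theta$. The true parameter is $(\theta_0,\Gamma_0)$.

The recursive estimate of the transformation is
$$\Gamma_{n\theta}(t)=\int_0^t\frac{\sum_iN_i(du)}{\sum_iY_i(u)\,\alpha(\Gamma_{n\theta}(u-),\theta,Z_i)} . \tag{3}$$
Let $\hat\theta$ be the estimate of Dabrowska (2005, Proposition 1). The function $F_D(t)=P(T\le t|Z\in D)$ is estimated by $\hat F_D(t)$, the average of $F(\Gamma_{n\hat\theta}(t),\hat\theta|Z_i)$ over the subjects with $Z_i\in D$. Finally, $\hat Q_D(p)=\inf\{t:\hat F_D(t)\ge p\}$.

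**Condition 1**

(i) $Z$ is bounded, and $T$ and $\tilde T$ are conditionally independent given $Z$. Follow-up ends at a time $\tau$: $P(X\le\tau)=1$ and $P(X=\tau)>0$. The distribution of $Z$ and the conditional distribution of $\tilde T$ are unknown and unrelated to $(\theta,\Gamma)$.

(ii) The regularity conditions of Dabrowska (2005, Proposition 1) hold. In particular, $\ell$ is twice continuously differentiable. On $[0,\Gamma_0(\tau)]$ the function $\ell(\cdot,\theta_0,z)$ and its derivatives are bounded uniformly in $z$. The efficient information $\Sigma$ for $\theta$ is nonsingular.

(iii) $P(Z\in D)>0$ and $0<Q_D(p)<\tau$. The function $\Gamma_0$ is continuous and strictly increasing, with a continuous positive derivative near $Q_D(p)$.

**Condition 2** For a given $r>0$,
$$\alpha(x,\theta_0,z)=\frac{\alpha_0(z)}{1+r(z)\alpha_0(z)x},\qquad 0\le r(z)\le r .$$

Condition 2 concerns only the true parameter. Both $\alpha_0(z)$ and $r(z)$ may involve unknown components of $\theta$.

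Passing to the time scale $\Gamma_0$ multiplies the variance of $\hat Q_D(p)$ and its information bound by the same factor. We therefore take $\Gamma_0(t)=t$. Set
$$w(t,z)=P(X\ge t|Z=z)\,\alpha(t,\theta_0,z),\qquad q(t,z)=-\ell'(t,\theta_0,z),\qquad m_j(t)=E[wq^j](t,Z).$$
The function $m_0$ is the subdensity of the observed failure times. It is bounded away from 0 on $[0,\tau]$. With $M(dt)=N(dt)-Y(t)\alpha(t,\theta_0,Z)dt$, define
$$\mathcal P(u,t)=\exp\int_u^t\frac{m_1}{m_0},\qquad W_t=\int_0^t\frac{\mathcal P(u,t)}{m_0(u)}M(du),$$
$$K(t)=EW_t^2=\int_0^t\frac{\mathcal P(u,t)^2}{m_0(u)}du,\qquad \dot\Gamma(t)=-\int_0^t\mathcal P(u,t)\frac{E[w\dot\ell](u,Z)}{m_0(u)}du .$$

The submodel $(\theta_0+\varepsilon\vartheta,\ \Gamma_0+\varepsilon h)$, with $h\in C^1[0,\tau]$ and $h(0)=0$, has score and information
$$B(\vartheta,h)=\int_0^\tau[\vartheta^T\dot\ell+h'-qh]\,dM,\qquad I(\vartheta,h)=\int_0^\tau E\,w[\vartheta^T\dot\ell+h'-qh]^2dt . \tag{4}$$
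Both extend by continuity to absolutely continuous $h$ with $h(0)=0$ and $h'\in L_2$. Let $\ell^*$ be the residual of $\int\dot\ell\,dM$ after projection on the closure of $\{B(0,h)\}$, so that $\Sigma=\operatorname{cov}\ell^*$.

We use the following known expansions. By Lemma 1 of Dabrowska (2005), with the score identified as $\ell^*$ in Proposition 2.1 of Dabrowska (2007), the estimates $\hat\theta$ and $\Gamma_{n\hat\theta}(t)$ are asymptotically linear with influence functions
$$\Sigma^{-1}\ell^*\qquad\text{and}\qquad W_t+\dot\Gamma(t)^T\Sigma^{-1}\ell^*. \tag{5}$$
Consequently $\hat F_D(t)$ has influence function
$$\iota=\psi_1W_t+\psi_2^T\Sigma^{-1}\ell^*+\frac{1(Z\in D)}{P(Z\in D)}\,[F(t,\theta_0|Z)-F_D(t)], \tag{6}$$
where $\psi_1=E[F'(t,\theta_0|Z)|Z\in D]$ and $\psi_2=\psi_1\dot\Gamma(t)+E[\dot F(t,\theta_0|Z)|Z\in D]$. The influence function of $\hat Q_D(p)$ is $-\iota/F_D'(t)$ at $t=Q_D(p)$ (Dabrowska, 2005, Propositions 2 and 3).

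We write $\operatorname{eff}(p,D)$ for the information bound for $Q_D(p)$ divided by the asymptotic variance of $\hat Q_D(p)$. By the convolution theorem (Bickel et al., 1993), no regular estimate has asymptotic variance below the information bound.

To state the result, define for $a,b>0$
$$H_-(a,b)=\Big[r\int_0^1\frac{dv}{a+bv^{1+r}}\Big]^{-1},\qquad H_+(a,b)=\Big[r\int_1^\infty\frac{dv}{a+bv^{1+r}}\Big]^{-1}. \tag{7}$$
With $\beta=(r-1)/(r+1)$, let
$$S(\lambda)=r\int_0^1(1-\lambda+\lambda v^{1+r})^{\beta}dv,\qquad \Lambda(r)=\max_{0<\lambda<1}S(\lambda)\,[H_-+H_+](1-\lambda,\lambda). \tag{8}$$

**Proposition 1** Under Conditions 1 and 2,
$$\operatorname{eff}(p,D)\ge 1/\Lambda(r).$$
For every $r>0$ and $p\in(0,1)$ the constant is best possible. It is approached in the model (2) with a scalar covariate taking five values and with no censoring before $\tau$.

**Proposition 2** We have $\Lambda(1)=4/\pi$ and $1<\Lambda(r)\le 1+r^2/(2r+1)$. Moreover,
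$$\lim_{r\to\infty}\frac{\Lambda(r)}r=\max_{0<\lambda<1}\frac{(1-\lambda)^2}{\log(1/\lambda)}=0.407\ldots$$

The value $\pi/4$ is not confined to gamma frailties. In a general frailty model, $(1/\alpha)'$ is the squared coefficient of variation of the frailty among survivors, the measure of heterogeneity used by Hougaard (1984).

**Proposition 3** Suppose that Condition 1 holds and that, for almost all $z$, the function $1/\alpha(\cdot,\theta_0,z)$ is concave with derivative in $[0,1]$. Then $\operatorname{eff}(p,D)\ge\pi/4$, and the constant is best possible in this class.

This covers, for instance, inverse Gaussian frailties with mean 1 and variance at most 1. The lower bounds in Propositions 1 and 3 also apply, with the same proofs, to the plug-in estimates of $F_D(t)$, $\Gamma(t)$ and the quantiles of $T$ given $Z=z$. They are pointwise statements. We do not determine the corresponding constant for simultaneous bands.

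**Table 1.** Worst-case efficiency, and the smallest possible ratio of the length of an efficient interval to that of the recursive one. The entries for $r=1/2$ and $r=2$ are numerical evaluations of (8).

| $r$ | $1/2$ | $1$ | $2$ | $r\to\infty$ |
|---|---|---|---|---|
| $1/\Lambda(r)$ | 0.91 | $\pi/4=0.785$ | 0.60 | $2.46/r$ |
| $\Lambda(r)^{-1/2}$ | 0.95 | $0.886$ | 0.78 | $1.57/\sqrt r$ |

## 3. Example

The worst case arises when the quantile falls in the gap between a high-risk and a low-risk group. There the first group has hazard close to $1/(rt)$ and the second has nearly constant hazard. The group membership of each failure is then informative about $\Gamma$.

Fix $r>0$ and $\lambda,p\in(0,1)$. Consider the model (2) with a scalar covariate, $\theta_0=1$ and $\Gamma_0(t)=t$. Given $Z=z$, the variable $\log T$ has density $f(u+z)$, where
$$f(u)=e^u(1+re^u)^{-1-1/r}.$$
Define $z_0$ by $P(T\le1|Z=z_0)=p$, and $L_0$ by $r^{-1-1/r}e^{-L_0/r}=(1-\lambda)/\lambda$. For large $L$ put $L'=rL+L_0$. Give $z_0$ probability $e^{-2L}$ and divide the remaining probability equally among
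$$-L,\qquad L',\qquad 2L',\qquad 2L'+1 .$$
Censor all subjects at $\tau=e^{L+1}$ and none earlier. The first two points are the low-risk and high-risk groups. The last two ensure that estimation of $\theta$ is negligible.

**Proposition 4** In this design, as $L\to\infty$:

(i) For $D=\{z_0\}$,
$$\liminf\ 1/\operatorname{eff}(p,D)\ \ge\ S(\lambda)[H_-+H_+](1-\lambda,\lambda).$$

(ii) Let $D=\{-L\}$ and $p_L=F_D(1)$, so that $p_L\to0$. The asymptotic variance of $\hat Q_D(p_L)$, divided by that of the sample $p_L$-quantile of group $D$, has lower limit at least $\lambda S(\lambda)$. For $r>1$ we have $\sup_\lambda\lambda S(\lambda)>1$ and $\sup_\lambda\lambda S(\lambda)\ge r/4$.

Part (i) proves the sharpness asserted in Proposition 1. Part (ii) shows that fitting a correct model in this way can be worse, by an arbitrarily large factor, than discarding all other groups.

*Proof.* In both parts $D=\{z\}$ with $|z|=O(L)$, and the quantile equals 1. Since $F_D(1)$ is a smooth increasing function of $\chi=\log\Gamma(1)+\theta z$, it suffices to compare variances for $\chi$. Below, $C$ denotes constants that do not depend on $L$.

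Let $n_L(u)=Ef(u+Z)$ and $\varepsilon_L=e^{-L}/(4\lambda)$. For each $u$,
$$n_L(u)/\varepsilon_L\to\lambda e^u+(1-\lambda)e^{-u/r}. \tag{9}$$
On $[-L',L]$ the left side is at least $C^{-1}(e^u+e^{-u/r})$. Dominated convergence and the substitution $v=e^{u/r}$ give
$$\varepsilon_L\int_{-L'}^0\frac{du}{n_L}\to\frac1{H_-},\qquad \varepsilon_L\int_0^L\frac{du}{n_L}\to\frac1{H_+}, \tag{10}$$
where $H_\pm$ are evaluated at $(1-\lambda,\lambda)$.

We first bound the information from below. Write $h(t)=tG(\log t)$, $G_z=G+\vartheta z$ and $\xi(u)=(1+re^u)^{-1}$. The integrand of the score (4) is $G_z'+\xi(u+z)G_z$. We have $f\xi^2-(f\xi)'=(1+1/r)f\xi(1-\xi)$. Integrate by parts and drop the nonnegative boundary term at $\log\tau$. With $I=I(\vartheta,h)$, this gives
$$I\ge\int_{-\infty}^{\log\tau}E\Big\{f(u+Z)G'(u)^2+(1+1/r)[f\xi(1-\xi)](u+Z)\,G_Z(u)^2\Big\}du. \tag{11}$$

For each of the four main support points $z$, the weights in (11) are bounded below on $|u+z|\le1$. Hence $|G_z(u)|\le C\sqrt I$ there. Applying this to $z=2L'$ and $z=2L'+1$ at $u=-2L'$ gives $|\vartheta|\le C\sqrt I$. In particular, $\Sigma\ge C^{-2}$. Applying it to the other two points gives
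$$|G(-L')|+|G(L)|\le CL\sqrt I .$$

Let $I_-$ and $I_+$ be the integrals of $n_LG'^2$ over $[-L',0]$ and $[0,L]$. By (10) and the Cauchy–Schwarz inequality, for each choice of sign,
$$(|G(0)|-CL\sqrt I)_+^2\;\varepsilon_LH_\pm\le(1+o(1))\,I_\pm .$$
Now add the two inequalities, and use $I_-+I_+\le I$ and $L^2\varepsilon_L\to0$. The information bound for $\chi$ satisfies
$$\sup_{\vartheta,h}\frac{(G(0)+\vartheta z)^2}{I(\vartheta,h)}\le\frac{1+o(1)}{\varepsilon_L(H_-+H_+)} . \tag{12}$$

Next we bound the variance of the recursive estimate from below. Here $\dot\ell=z(1-tq)$ and $1-tq\ge0$. Since $\int_0^1\mathcal P(u,1)(1-um_1/m_0)du=1$, we obtain $|\dot\Gamma(1)|\le CL$. By (5), the asymptotic standard deviation of the estimate of $\chi$ is at least $K(1)^{1/2}-CL$.

In the absence of censoring, $m_0'=-(1+1/r)m_1$. Therefore $\mathcal P(u,t)=[m_0(u)/m_0(t)]^{r/(r+1)}$ and
$$K(1)=m_0(1)^{-1-\beta}\int_0^1m_0(t)^\beta dt .$$
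As $m_0(t)=n_L(\log t)/t$, Fatou's lemma and (9) give
$$\liminf\varepsilon_LK(1)\ge\int_0^1[\lambda+(1-\lambda)t^{-1-1/r}]^\beta dt=S(\lambda).$$
Together with (12), this proves (i).

In (ii), the estimate of $\chi$ based on the empirical distribution function of group $D$ has variance
$$\frac{p_L(1-p_L)}{P(Z\in D)f(-L)^2}\sim4e^L=\frac1{\lambda\varepsilon_L}.$$
This gives the lower limit $\lambda S(\lambda)$. For $r>1$ we have $0<\beta<1$, so $S(1/2)\ge r/2$. Also $S(1)=1$ and
$$S'(\lambda)=-r\beta\int_0^1(1-\lambda+\lambda v^{1+r})^{\beta-1}(1-v^{1+r})\,dv\to-\infty\qquad(\lambda\uparrow1),$$
because $(1+r)(\beta-1)=-2$. Hence $\lambda S(\lambda)>1$ for $\lambda$ near 1. $\Box$

## 4. Proofs

Throughout, $\nu=2+1/r$. The information bound for $\Gamma(t)$ when $\theta$ is known is
$$K^*(t)=\sup_h\ h(t)^2/I(0,h).$$

**Lemma 1** Under Condition 1, $\operatorname{eff}(p,D)\ge K^*(t)/K(t)$ at $t=Q_D(p)$.

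*Proof.* Let $\Pi_0$ be the projection in $L_2(P)$ on the closure of $\{B(0,h)\}$. Let $\Pi$ be the projection on the closure of $\{B(\vartheta,h)+g(Z):Eg(Z)=0\}$. Scores for the censoring distribution are orthogonal to these spaces and to $\iota$.

Since $(d/du)[\mathcal P(u,t)h(u)]=\mathcal P(u,t)[h'-(m_1/m_0)h](u)$, we have
$$EW_tB(\vartheta,h)=h(t)-\vartheta^T\dot\Gamma(t).$$
Also $E\ell^*B(\vartheta,h)=\Sigma\vartheta$. It follows that $\iota$ is a gradient of $F_D(t)$, that the information bound is $\|\Pi\iota\|^2$, and that $\|\Pi_0W_t\|^2=K^*(t)$.

The last two terms of (6) are fixed by $\Pi$ and annihilated by $\Pi_0$. Therefore
$$\|\iota-\Pi\iota\|^2=\psi_1^2\|W_t-\Pi W_t\|^2\le\psi_1^2(K-K^*),\qquad \|\Pi\iota\|^2\ge\|\Pi_0\iota\|^2=\psi_1^2K^* .$$
Thus $\|\iota\|^2/\|\Pi\iota\|^2\le K/K^*$. $\Box$

In bounding $K/K^*$ we may assume that $\bar G(t|z)=P(\tilde T\ge t|Z=z)$ is positive and continuously differentiable on $[0,\tau]$, with derivative bounded uniformly in $z$. To see this, put $\bar G=1$ for $t<0$ and replace it by
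$$\bar G_\varepsilon(t|z)=\varepsilon+(1-\varepsilon)\int_0^1\bar G(t-\varepsilon u|z)k(u)\,du,$$
where $k$ is a smooth density supported in $(0,1)$. This function is nonincreasing and at least $\bar G$. The replacement increases $I(0,h)$ and so decreases $K^*$, while $K$ converges to its original value as $\varepsilon\downarrow0$ by bounded convergence.

The variance of the recursion satisfies $K'=2Km_1/m_0+1/m_0$ and $K(0)=0$. Introduce a new clock $y$ by
$$dy=\frac{dt}{m_0K}.$$
It maps $(0,\tau]$ onto an interval $(-\infty,y_\tau]$. From now on, dots denote derivatives with respect to $y$. Put
$$a=Km_1,\qquad V=K^2(m_0m_2-m_1^2)\ge0 .$$
Then $\dot K=(1+2a)K$. As $t\downarrow0$ we have $K=O(t)$, so $a\to0$, $V\to0$ and $V$ is integrable in $y$.

Consider the Riccati equations
$$\dot e_-=V-e_-(1+e_-),\quad e_-(-\infty)=0;\qquad \dot e_+=e_+(1+e_+)-V,\quad e_+(y_\tau)=0 . \tag{13}$$
The first solution is the increasing limit, as $j\to\infty$, of the solutions vanishing at $y=-j$. We have
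$$0\le e_-(y)\le\int_{-\infty}^yV,\qquad 0\le e_+(y)\le\int_y^{y_\tau}e^{y-u}V(u)\,du .$$
In particular, both functions vanish at $-\infty$.

**Lemma 2** If $\min(e_-,e_+)\le e_0$ for all $y$, then $K(t)/K^*(t)\le1+2e_0$ for all $t\in(0,\tau]$.

*Proof.* For $h=\sqrt K\,\varphi(y)$, formula (4) becomes
$$I(0,h)=\int_0^\tau\Big\{m_0\Big(h'-\frac{m_1}{m_0}h\Big)^2+\Big(m_2-\frac{m_1^2}{m_0}\Big)h^2\Big\}dt=\int_{-\infty}^{y_\tau}\{(\dot\varphi+\varphi/2)^2+V\varphi^2\}\,dy .$$
Let $y_*$ correspond to $t$. Choose $\varphi(y_*)=1$, with $\dot\varphi=(\frac12+e_-)\varphi$ to the left of $y_*$ and $\dot\varphi=-(\frac12+e_+)\varphi$ to the right. By (13), the last integrand is the derivative of $(1+e_-)\varphi^2$ on the left and of $-e_+\varphi^2$ on the right. Hence $I(0,h)=1+e_-(y_*)+e_+(y_*)$. In particular, $h$ is admissible in the definition of $K^*$. As $h(t)^2=K(t)$,
$$K(t)/K^*(t)\le1+e_-(y_*)+e_+(y_*).$$

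The sum $e_-+e_+$ has derivative $(e_+-e_-)(1+e_-+e_+)$. Unless it vanishes identically, it attains a positive maximum. The maximum is not at $y_\tau$, where the derivative would be negative. So $e_-=e_+$ at the maximum, which is therefore at most $2e_0$. $\Box$

Now suppose that Condition 2 holds. Then $q=r(z)\alpha$ and $q'=-q^2$. If $q(t,Z)$ is degenerate at one time, it is degenerate at all times. In that case $V\equiv0$ and Lemma 2 gives $K\le K^*$. We exclude this case, so that $a$ and $V$ are positive. Define
$$c=K(\sqrt{m_0m_2}-m_1)>0,\qquad b=V/a .$$
Thus
$$V=ab=c(c+2a),\qquad b=2c+c^2/a .$$
We use $(a,b)$ and $(a,c)$ as alternative coordinates on the open quadrant. The advantage of $(a,c)$ is that removal of subjects from the risk set decreases both coordinates.

**Lemma 3** Under Conditions 1 and 2,
$$\dot a\le F_1(a,c):=a(1-a/r)-\nu c(c+2a), \tag{14}$$
$$\dot c\le F_2(a,c):=c\Big[1+a-\frac{\nu+3}2c-\frac{\nu+1}2\frac{c^2}a\Big]. \tag{15}$$

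*Proof.* The logarithmic derivative of $w$ is at most $-q-\alpha$, and $\alpha\ge q/r$. So $w'=-(\nu-1)qw-\kappa$ for some function $\kappa(t,z)\ge0$, and
$$m_j'=-(\nu-1+j)m_{j+1}-E\kappa q^j .$$
In particular $m_1'\le-\nu m_2$. Since $K^2m_0m_2=a^2+V$, we obtain $\dot a\le a(1+2a)-\nu(a^2+V)$, which is (14).

With $\varrho=(m_2/m_0)^{1/2}$,
$$(\sqrt{m_0m_2}-m_1)'=-\frac{\nu-1}2\varrho m_1+\nu m_2-\frac{\nu+1}{2\varrho}m_3-\frac1{2\varrho}E\kappa(q-\varrho)^2 .$$
Drop the last term and use $m_3\ge m_2^2/m_1$. Writing $\rho=K\sqrt{m_0m_2}=a+c$, we find
$$\dot c\le c(1+2a)-\frac{\rho}{2a}\big[(\nu-1)a^2-2\nu a\rho+(\nu+1)\rho^2\big].$$
The bracket equals $c[2a+(\nu+1)c]$, and (15) follows. $\Box$

We next study the flow with vector field $(F_1,F_2)$. In the coordinates $(a,b)$ it is
$$\dot a=a(1-a/r-\nu b),\qquad \dot b=b(1+a-b). \tag{16}$$
With $\sigma=a+b$, this vector field equals $(1-2b)\,(a,b)+\sigma\,(-a/r,\,b)$.

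The functions (7) are homogeneous of degree one. Moreover, $1/H_\pm(a/x,bx^r)$ is obtained from $1/H_\pm(a,b)$ by replacing the limit of integration 1 with $x$. Differentiating at $x=1$ gives the second of the identities
$$(a\partial_a+b\partial_b)H_\pm=H_\pm,\qquad (b\partial_b-r^{-1}a\partial_a)H_\pm=\pm H_\pm^2/\sigma . \tag{17}$$
So $\dot H_\pm=(1-2b)H_\pm\pm H_\pm^2$ along (16). Define
$$U_-=H_-+b-1,\qquad U_+=H_+-b .$$
Along every solution of (16),
$$\dot U_-=V-U_-(1+U_-),\qquad \dot U_+=U_+(1+U_+)-V . \tag{18}$$

**Lemma 4** We have $0<U_+\le a/\nu$. As a function of $(a,c)$, $U_+$ is nondecreasing in each argument.

*Proof.* Put $g(v)=a+bv^{1+r}$. All integrals in this proof are over $(1,\infty)$, and $r\int v^{-1-r}dv=1$. Since $g>bv^{1+r}$, we have $H_+>b$. The Cauchy–Schwarz inequality gives
$$H_+\le r\int g\,v^{-2-2r}dv=\frac a\nu+b,\qquad \partial_bH_+=H_+^2\;r\int\frac{v^{1+r}}{g^2}dv\ge1 .$$
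This proves the first assertion and shows that $\partial_bU_+\ge0$. Hence $U_+$ is nondecreasing in $c$.

By (17), in the coordinates $(a,b)$,
$$(\nu-1)\,a\,\partial_aU_+=\frac{H_+}\sigma(a-U_+)\ge\frac b\sigma(\nu-1)U_+ .$$
Thus $a\partial_aU_+\ge bU_+/\sigma$, and by homogeneity $b\partial_bU_+\le aU_+/\sigma$. The derivative with respect to $a$ at fixed $c$ is therefore
$$\partial_aU_+-\frac{c^2}{a^2}\partial_bU_+\ge\frac{U_+}\sigma\cdot\frac{b^2-c^2}{ab}\ge0 .\qquad\Box$$

The next lemma describes the orbit that dominates all designs.

**Lemma 5** The curve $a=(1-\lambda)S(\lambda)$, $b=\lambda S(\lambda)$, $0<\lambda<1$, is an orbit of (16). It runs from $(a,b)=(r,0)$ at $y=-\infty$ to $(0,1)$ at $y=\infty$. Along it:

(i) $\dot a<0$.

(ii) There is exactly one point $y_0$ at which $U_-=U_+$. The common value $e_0$ is positive, and $1+2e_0=\Lambda(r)$.

(iii) On $(-\infty,y_0]$ we have $\dot U_->0$ and $U_-\le U_+$. On $[y_0,\infty)$ we have $\dot U_+<0$.

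(iv) On $(-\infty,y_0]$ we have $\nu U_-\le r-a$ and $\nu\dot U_-\le-\dot a$.

(v) On $(-\infty,y_0]$ we have $\dot c>0$.

*Proof.* In the coordinates $\lambda=b/\sigma$ and $\sigma$, the system (16) reads
$$\dot\lambda=(1+1/r)\lambda(1-\lambda)\sigma,\qquad \dot\sigma=\sigma\{1-\sigma[\lambda+(1-\lambda)/r]\}.$$
Put $g(v)=1-\lambda+\lambda v^{1+r}$. Integration of $(vg^\beta)'$ over $(0,1)$ gives $(r-1)(1-\lambda)\int_0^1g^{\beta-1}=S-1$. Also $\lambda S'=\beta S-r\beta\int_0^1g^{\beta-1}$. Combining these,
$$(1+1/r)\lambda(1-\lambda)S'=1-S[\lambda+(1-\lambda)/r].$$
So $\sigma=S(\lambda)$ is an orbit. The function $S$ is monotone, with $S(0)=r$ and $S(1)=1$. Hence $\lambda$ increases from 0 to 1 as $y$ runs over the real line.

*Part (i).* The logarithmic derivative of $(1-\lambda)g^\beta$ with respect to $\lambda$ is
$$-\frac1{1-\lambda}-\beta\,\frac{1-v^{1+r}}g .$$
It is negative, because $\beta>-1$ and $0\le(1-v^{1+r})/g\le1/(1-\lambda)$.

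*Parts (ii) and (iii).* The functions $V$, $U_-$ and $U_+$ vanish at both ends of the orbit. By (18),
$$U_-(y)=\int_{-\infty}^yV(u)\exp\Big[-\int_u^y(1+U_-)\Big]du>0 . \tag{19}$$

We have $\dot V/V=2+(1-1/r)a-(\nu+1)b$. At a zero of this expression, $\dot b=-b\dot a/a$. Its derivative there equals $2\dot a(1-1/r+1/a)$, which is negative since $a<r$. Therefore $\dot V$ is positive before some point $y_V$ and negative after it.

Differentiating (18) and solving the resulting linear equations yields
$$\dot U_-(y)=\int_{-\infty}^y\dot V(u)\,e^{-\int_u^y(1+2U_-)}du,\qquad \dot U_+(y)=\int_y^\infty\dot V(u)\,e^{-\int_y^u(1+2U_+)}du .$$
Thus $\dot U_->0$ for $y\le y_V$ and $\dot U_+<0$ for $y\ge y_V$. Each of the two derivatives changes sign at most once, from positive to negative.

At a point where $U_-=U_+$, equation (18) gives $\dot U_-=-\dot U_+$. At least one of the inequalities $\dot U_->0$ and $\dot U_+<0$ holds at every point, so both hold there. Every zero of $U_--U_+$ is therefore an upcrossing, and there is at most one.

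The sum $U_-+U_+$ attains a positive maximum, and its derivative is $(U_+-U_-)(1+U_-+U_+)$. So a zero $y_0$ exists and is the maximizer. Since $1+U_-+U_+=H_-+H_+$, the maximum of this function along the orbit is $\Lambda(r)$. This proves (ii) and (iii).

*Part (iv).* The function $R=r-a-\nu U_-$ vanishes at $-\infty$ and satisfies
$$\dot R=-R+J,\qquad J=\nu U_-^2+(r-a)^2/r .$$
By (i) and (iii), $J$ is increasing on $(-\infty,y_0]$. Hence on this interval $R(y)=\int_{-\infty}^ye^{u-y}J(u)du$ lies between 0 and $J(y)$. That is, $R\ge0$ and $\dot R\ge0$.

*Part (v).* Let $\Theta=1+a+H_-=(1+U_-)+\dot b/b$. From (19),
$$\frac{U_-(y)}{b(y)}=\int_{-\infty}^ya(u)\exp\Big[-\int_u^y\Theta\Big]du .$$
The ratio $H_-/a$ is an increasing function of $b/a$, and $a$ decreases along the orbit. So $a/\Theta$ is decreasing, and the last integral is at least $(a/\Theta)(y)$.

For $y\le y_0$, part (iii) and Lemma 4 give $U_-\le a/\nu$. It follows that $\nu b\le\Theta=2+a+U_--b$, and hence $(\nu+1)b<2+2a$. Finally,
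$$\frac{F_2}c=1+a-\frac{\nu+1}2b+\frac{\nu-1}2c>0 .\qquad\Box$$

By Lemma 5(i), the orbit can be parametrized by $a\in(0,r)$. Write $c^\circ(a)$, $V^\circ(a)$ and $U^\circ_\pm(a)$ for the corresponding functions, extended by 0 at $a=r$. Let $a_0$ be the value of $a$ at $y_0$, and define
$$\Phi(a)=\begin{cases}U_-^\circ(a),&a_0\le a\le r,\\ e_0+(a_0-a)/\nu,&0\le a\le a_0.\end{cases}$$
By Lemma 5(iii) and (iv), $\Phi$ is nonnegative and Lipschitz, with $0\le-\Phi'\le1/\nu$. In particular, $\Phi\le e_0$ on $[a_0,r]$.

**Lemma 6** Let $a(y)\in[0,r]$ be continuously differentiable. Suppose that $\dot a\le a(1-a/r)-\nu V$, and that $V\le V^\circ(a)$ whenever $a\ge a_0$. Then almost everywhere
$$\frac d{dy}\Phi(a)\ge V-\Phi(a)[1+\Phi(a)].$$

*Proof.* With $k=-\Phi'(a)\in[0,1/\nu]$, it suffices to show that
$$\Phi(1+\Phi)\ge ka(1-a/r)+(1-k\nu)V . \tag{20}$$
On the sets $\{a=a_0\}$ and $\{a=r\}$ we have $\dot a=0$ almost everywhere, so one-sided values of $k$ may be used there.

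For $a\ge a_0$, equations (16) and (18) show that (20) is an equality when $V=V^\circ(a)$. Its right side is nondecreasing in $V$, so (20) holds.

For $a<a_0$ we have $k=1/\nu$, and (20) reads $\nu\Phi(1+\Phi)-a(1-a/r)\ge0$. At $a_0$ this expression equals $-\dot a-\nu\dot U_-$ evaluated on the orbit, which is nonnegative by Lemma 5(iv). Its derivative in $a$ is $-2\Phi-2(1-a/r)\le0$. Hence it is nonnegative for $a<a_0$. $\Box$

*Proof of Proposition 1.* Sharpness follows from Proposition 4(i), with $\lambda$ the maximizer in (8). By Lemmas 1, 2 and 5(ii), it remains to show that $\min(e_-,e_+)\le e_0$ in every design.

We first locate the path $(a(y),c(y))$ of the design relative to the orbit. Since $a(-\infty)=0$ and $\dot a\le a(1-a/r)$, comparison with the logistic equation gives $a<r$.

Along the orbit, $c$ increases up to $y_0$ by Lemma 5(v), and it tends to 0 as $y\to\infty$. Let $(a_1,c_1)$ be the first point of the orbit at which $F_2=0$. Then $a_1<a_0$. The function
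$$\bar c(a)=c^\circ(\max(a,a_1))$$
is positive, nonincreasing and continuously differentiable on $(0,r)$.

Put $\Delta=c-\bar c(a)$. As $\bar c'\le0$, Lemma 3 gives
$$\dot\Delta\le F_2(a,c)-\bar c'(a)F_1(a,c).$$
Consider the right side at $c=\bar c(a)$. For $a\ge a_1$ it vanishes, because the orbit is an integral curve. For $a<a_1$ it equals $F_2(a,c_1)$, which is at most $F_2(a_1,c_1)=0$ because $F_2$ is increasing in $a$. The right side is locally Lipschitz in $c$, so $\dot\Delta\le C|\Delta|$ on compact intervals. Since $\Delta\to-c_1$ as $y\to-\infty$, Gronwall's inequality gives
$$c\le\bar c(a)\qquad\text{for all }y. \tag{21}$$

By (21), $V\le V^\circ(a)$ whenever $a\ge a_0$, so Lemma 6 applies. Together with (13), it gives
$$\frac d{dy}[e_--\Phi(a)]\le-[e_--\Phi(a)]\,[1+e_-+\Phi(a)].$$
The difference $e_--\Phi(a)$ is negative near $-\infty$, and so it remains negative. Thus
$$e_-\le e_0\qquad\text{whenever }a\ge a_0 .$$

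Next, Lemmas 3 and 4 and equation (18) show that along the path of the design
$$\frac d{dy}U_+(a,c)\le U_+(1+U_+)-V .$$
Hence $(d/dy)(e_+-U_+)\ge(e_+-U_+)(1+e_++U_+)$. Since $e_+=0<U_+$ at $y_\tau$, we have $e_+\le U_+(a,c)$ for all $y$.

Suppose that $a\le a_0$, and put $\tilde a=\max(a,a_1)\le a_0$. By (21), Lemma 4 and Lemma 5(iii),
$$e_+\le U_+(a,c)\le U_+(\tilde a,c^\circ(\tilde a))=U_+^\circ(\tilde a)\le e_0 .$$
In either case $\min(e_-,e_+)\le e_0$. $\Box$

*Proof of Proposition 2.* For $r=1$ we have $S\equiv1$ and $H_\pm(\frac12,\frac12)=2/\pi$. Therefore $U_-=U_+=2/\pi-1/2$ at $\lambda=1/2$. By Lemma 5(ii), $a_0=1/2$ and $\Lambda(1)=4/\pi$.

For general $r$, Lemmas 4 and 5(iv) give
$$0<2e_0\le\frac{r-a_0}\nu+\frac{a_0}\nu=\frac{r^2}{2r+1}.$$

For $r\ge1$, subadditivity of $x^\beta$ gives $r(1-\lambda)^\beta\le S(\lambda)\le1+r(1-\lambda)^\beta$. Hence $S(\lambda)/r\to1-\lambda$ uniformly as $r\to\infty$. We also have $S\le r$ and $H_-(1-\lambda,\lambda)\le1/r$, so $SH_-\le1$. Finally,
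$$\frac1{H_+(1-\lambda,\lambda)}=\int_1^\infty\frac{du}{\lambda u^2+(1-\lambda)u^{1-1/r}}$$
decreases to $\log(1/\lambda)/(1-\lambda)\ge1$. The limit of $\Lambda(r)/r$ follows. $\Box$

*Proof of Proposition 3.* Put $g=1/\alpha$, so that $q=g'/g$. The assumptions give
$$q'\le-q^2,\qquad 0\le q\le1/t,\qquad \alpha\ge q .$$
Therefore $w'\le-2qw$, $m_0'\le-2m_1$ and $m_1'\le-3m_2$. The last inequality yields $\dot a\le a(1-a)-3V$, as in Lemma 3. The second yields $(m_0K)'\le1$, so $m_0K\le t$. Since $m_2\le m_1/t$, we obtain $V\le a(1-a)$ and $0\le a\le1$.

For $r=1$ we have $V^\circ(a)=a(1-a)$ and $a_0=1/2$. Lemma 6 therefore applies and gives $e_-\le\Phi(a)$, as in the proof of Proposition 1.

The inequalities $\dot a\le a(1-a)-3V$ and $V\le a(1-a)$ are unchanged when $y$ is reversed and $a$ is replaced by $1-a$. Reversal of $y$ also interchanges the two equations in (13). Since $e_+(y_\tau)=0$, the same comparison gives $e_+\le\Phi(1-a)$.

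One of $a$ and $1-a$ is at least $1/2$, so $\min(e_-,e_+)\le2/\pi-1/2$. Lemmas 1 and 2 give $\operatorname{eff}(p,D)\ge\pi/4$. The class contains the proportional odds model, so the constant is best possible by Proposition 4. $\Box$

## References

Bagdonavičius, V. and Nikulin, M. (1999). Generalized proportional hazards model based on modified partial likelihood. *Lifetime Data Analysis* **5** 329–350.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. *Ann. Statist.* **11** 432–452.

Bickel, P. J. (1986). Efficient testing in a class of transformation models. *Proceedings of the 45th Session of the International Statistical Institute.* Amsterdam.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

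Dabrowska, D. M. (2005). Quantile regression in transformation models. arXiv:math/0511508.

Dabrowska, D. M. (2006). Estimation in a class of semiparametric transformation models. *IMS Lecture Notes–Monograph Series* **49** 131–169.

Dabrowska, D. M. (2007). Information bounds and efficient estimation in a class of censored transformation models. *Acta Appl. Math.* **96** 177–201. arXiv:math/0608088.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* **27** 324–335.

Hougaard, P. (1984). Life table methods for heterogeneous populations: distributions describing the heterogeneity. *Biometrika* **71** 75–83.

Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* **32** 1448–1491.

Murphy, S. A., Rossini, A. J. and van der Vaart, A. W. (1997). Maximum likelihood estimation in the proportional odds model. *J. Amer. Statist. Assoc.* **92** 968–976.

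Scharfstein, D. O., Tsiatis, A. A. and Gilbert, P. B. (1998). Semiparametric efficient estimation in the generalized odds-rate class of regression models for right-censored time-to-event data. *Lifetime Data Analysis* **4** 355–391.

Slud, E. V. and Vonta, F. (2005). Efficient semiparametric estimators via modified profile likelihood. *J. Statist. Plann. Inference* **129** 339–367.
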